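# A Semantics for All Bipolar Argumentation Graphs that Meets the Mandatory Characteristics at Rational Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossakowski and Neuhaus listed mandatory characteristics for semantics of weighted graphs with attacks and supports. For a fixed damping factor, their own semantics is guaranteed to exist only below a bound on the indegree. We construct a semantics on $[0,1]$ that is defined on all graphs, is continuous, is the limit of the usual iteration, and can be approximated in polynomial time. For all rational weights, and for almost all real weights, it has all mandatory characteristics, read with two corrections from those authors' later work. A required strict inequality can fail only as a tie at a degree in a fixed null set. We determine which sets of degrees can serve as such an exceptional set on $[0,1]$: exactly those that contain a Cantor set in every interval.

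## 1 Introduction

Consider a system that lets its users explore a debate, like the one described by Mossakowski and Neuhaus [1]. It receives arguments, attacks, supports and initial plausibilities, and it returns an acceptability degree for each argument. Its semantics has four tasks.

1. *Totality.* It must answer on every graph, since users are free to create cycles and to add many replies to one argument.
2. *Principled behaviour.* Every attack and support should count, and an attack and a support of equal strength should cancel.
3. *Continuity.* A small change of the plausibilities should cause a small change of the answer.
4. *Computation.* The answer must be obtainable efficiently.

The second and third tasks are made precise by the mandatory characteristics of [1]. Related principles are due to Amgoud and Ben-Naim [3] and Potyka [4, 6]. The difficulty is to combine them with totality. Direct aggregation [1] needs a damping factor that exceeds the indegree, and it loses Independence if the factor is adapted to the graph. Well-behaved modular semantics that sum the degrees of the parents diverge on some graphs [2]. The semantics of [2] that always converge look only at the strongest attacker and supporter. Whether a suitable bipolar semantics exists on a compact interval is the first question left open in [1].

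Sections 2 to 4 fix the notions and the characteristics. Section 5 introduces layered aggregation and proves that it always converges. Section 6 gives an explicit instance, and Section 7 proves a converse. Sections 8 and 9 discuss earlier work and limitations. Four proofs are deferred to the end.

There are two main contributions. Both concern the scale $[0,1]$, with neutral value $0$ or $\frac12$, and the characteristics as corrected in Section 4.1.

The first is *Cantor aggregation semantics* (Theorems 3–5). It is defined and continuous for all graphs and all real weights. It is the unique fixed point of a local update rule, whose iteration converges from every start, and it can be approximated to $p$ bits in time polynomial in $p$ and the input size. **On every graph with rational weights it has all mandatory characteristics**, and the same holds for almost all real weights. With neutral value $0$, it also satisfies the fourteen principles collected in [6] on these graphs, including Franklin and open-mindedness, except that arguments of weight $0$ or $1$ never move.

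The second is an exact description of what must be given up (Theorem 6). Allow the strict inequalities in Impact and Reinforcement to become ties at degrees in a set $E$. A semantics for all graphs then exists if and only if $E$ contains a Cantor set in every interval. So the first result cannot be extended to all real weights, and the Cantor sets in the construction are forced by the characteristics.

## 2 Basic Concepts

We use the matrix representation of [1]. Throughout, $\nu\in\{0,\frac12\}$ is a fixed *neutral value*. The choice $\nu=0$ is the usual one in the literature. The choice $\nu=\frac12$ leaves room for implausible arguments and is preferred in [1].

**Definition 1 (WASA).** A *weighted attack/support argumentation graph* is a triple $\mathbb A=\langle\mathcal A,G,w\rangle$. Here $\mathcal A$ is a set of $n\ge1$ arguments, $G=(g_{ab})$ is an $n\times n$ matrix over $\{-1,0,1\}$, and $w\in[0,1]^{\mathcal A}$ is the vector of weights. The argument $b$ *supports* $a$ if $g_{ab}=1$ and *attacks* $a$ if $g_{ab}=-1$.

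**Definition 2 (Acceptability Semantics).** A *semantics* assigns to every WASA $\mathbb A$ a vector $\mathrm{Deg}_{\mathbb A}\in[0,1]^{\mathcal A}$ of degrees.

Thus totality is part of the definition. Cycles and loops are allowed, and there is no bound on the indegree.

**Example 1.** Let $a,c$ have weight $\frac34$ and let $b,d$ have weight $\frac14$. Within each of the pairs $\{a,b\}$ and $\{c,d\}$ the arguments support each other. Within each of $\{a,c\}$ and $\{b,d\}$ they attack each other. This graph is used in [1] to show that a natural combination of two convergent unipolar semantics oscillates.

## 3 Notation and auxiliary definitions

- $\mathrm{Sup}(a)$ and $\mathrm{Att}(a)$ are the sets of supporters and attackers of $a$. Their members are the *parents* of $a$. A *leaf* is an argument without parents.
- $b\in\mathrm{Back}(a)$ if some non-empty directed walk from $b$ to $a$ uses an even number of attacks. Likewise $b\in\mathrm{Detr}(a)$ if some such walk uses an odd number.
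- The *isolation* $\mathbb A|_b$ is obtained by deleting all edges at $b$ and giving $b$ the weight $\nu$.
- For a vector $x$ and a set $B$ of arguments, $x[B]$ is the multiset of the values $x(b)$ with $b\in B$. Real functions act on vectors entrywise, and $\|\cdot\|$ is the maximum norm.
- Intervals have positive length. A *Cantor set* is a set of reals homeomorphic to $\{0,1\}^{\mathbb N}$. The *gaps* of a closed set $K\subseteq[0,1]$ are the components of $[0,1]\setminus K$.

**Definition 3.** For $\{0,1\}\subseteq E\subseteq[0,1]$, write $x\prec_E y$ if $x<y$ or $x=y\in E$. We abbreviate $\prec_{\{0,1\}}$ to $\prec$.

## 4 Characteristics of Acceptability Semantics

### 4.1 Mandatory Characteristics

The following list is that of [1]. The set $E$ occurs only in items 9 and 10.

1. **Anonymity.** Isomorphisms of WASAs preserve degrees.
2. **Independence.** Forming a disjoint union with another WASA preserves degrees.
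3. **Equivalence.** Two arguments of one WASA have equal degrees if they have equal weights, equal multisets of supporter degrees and equal multisets of attacker degrees.
4. **Directionality.** Adding an edge into $b$ preserves the degree of each $a\ne b$ with $b\notin\mathrm{Back}(a)\cup\mathrm{Detr}(a)$.
5. **Conservativity.** The degree of a leaf is its weight.
6. **Initial Monotony.** If $a$ and $b$ have the same row in $G$ and $w(a)<w(b)$, then $\mathrm{Deg}(a)\prec\mathrm{Deg}(b)$.
7. **Neutrality.** If $\mathrm{Deg}_{\mathbb A}(b)=\nu$, then $\mathrm{Deg}_{\mathbb A|_b}=\mathrm{Deg}_{\mathbb A}$.
8. **Parent Monotony.** Let $a$ have the same weight in $\mathbb A$ and $\mathbb A'$. Suppose that, from $\mathbb A$ to $\mathbb A'$, it gains no attacker and loses no supporter, no remaining attacker gains degree, and no old supporter loses degree. Suppose also that its lost attackers (in $\mathbb A$) and its new supporters (in $\mathbb A'$) have degree at least $\nu$. Then $\mathrm{Deg}_{\mathbb A}(a)\le\mathrm{Deg}_{\mathbb A'}(a)$.
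9. **Impact.** Let $\mathrm{Deg}_{\mathbb A}(b)>\nu$. If $b\in\mathrm{Att}(a)\setminus\mathrm{Back}(a)$, then $\mathrm{Deg}_{\mathbb A}(a)\prec_E\mathrm{Deg}_{\mathbb A|_b}(a)$. If $b\in\mathrm{Sup}(a)\setminus\mathrm{Detr}(a)$, then $\mathrm{Deg}_{\mathbb A|_b}(a)\prec_E\mathrm{Deg}_{\mathbb A}(a)$.
10. **Reinforcement.** Let $a$ have the same weight, supporters and attackers in $\mathbb A$ and $\mathbb A'$. Suppose that, from $\mathbb A$ to $\mathbb A'$, no supporter loses degree, no attacker gains degree, and the degree of some parent changes. Then $\mathrm{Deg}_{\mathbb A}(a)\prec_E\mathrm{Deg}_{\mathbb A'}(a)$.
11. **Causality.** If $\mathrm{Deg}(a)\ne w(a)$, then some parent of $a$ has a degree other than $\nu$.
12. **Stickiness.** In a graph without attacks, let $w(a)=w(b)$, and let $\mathrm{Sup}(a)$ arise from $\mathrm{Sup}(b)$ by exchanging one member for a non-member of higher degree. If $\mathrm{Deg}(b)=1$, then $\mathrm{Deg}(a)=1$.
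13. **Neutralisation.** If an attacker and a supporter of $a$ have equal degrees, then deleting their two edges into $a$ preserves all degrees.
14. **Continuity.** For fixed $G$, the degree vector is a continuous function of $w$.
15. **Interchangeability.** If $\mathrm{Deg}(b)=\mathrm{Deg}(c)$, then swapping the entries $g_{ab}$ and $g_{ac}$ preserves all degrees.

**Definition 4.** A semantics with properties 1–15 has the *mandatory characteristics modulo $E$*. For $E=\{0,1\}$ we simply speak of the *mandatory characteristics*.

The list contains two corrections to the printed text of [1]. Both follow the later formulation by the same authors [2], and both are needed already on graphs with at most three arguments.

First, Parent Monotony has the proviso "at least $\nu$", which is vacuous for $\nu=0$. Without it, a supporter of degree below $\nu$ could not lower its target, although Neutrality and Reinforcement say that it must.

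Second, Impact and Reinforcement tolerate ties at both ends of the scale. For instance, an argument of weight $1$ whose only parents are an attacker and a supporter of degree $\frac34$ has degree $1$ by Neutralisation. Removing the attacker cannot raise it further.

### 4.2 Further Characteristics

For $\nu=0$, a standard list of fourteen principles is collected in [6, Theorem 3]. Twelve of them are due to Amgoud and Ben-Naim [3]. Five are items 1–5 above. The other nine are as follows, where all comparisons take place within one graph.

- **Neutrality** and **Franklin.** Two arguments of equal weight have equal degrees if one has the parents of the other together with one parent of degree $0$, or together with one attacker and one supporter of equal degree, respectively.
- **Monotony.** Let $0<w(a)=w(b)<1$, $\mathrm{Att}(a)\subseteq\mathrm{Att}(b)$ and $\mathrm{Sup}(b)\subseteq\mathrm{Sup}(a)$. Then $\mathrm{Deg}(a)\ge\mathrm{Deg}(b)$. The *strict* version requires $>$ if one of the two set differences contains an argument of positive degree.
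- **Reinforcement.** Let $0<w(a)=w(b)<1$. If the parents of $a$ arise from those of $b$ by exchanging attackers for ones of no higher degree and supporters for ones of no lower degree, then $\mathrm{Deg}(a)\ge\mathrm{Deg}(b)$. The *strict* version requires $>$ if some exchange alters a degree.
- **Weakening.** Let the supporters of $a$ be matched injectively to attackers of at least their degree. If some matched attacker has strictly higher degree than its partner, or some unmatched attacker has positive degree, then $\mathrm{Deg}(a)<w(a)$. **Strengthening** is dual.
- **Resilience.** If $0<w(a)<1$, then $0<\mathrm{Deg}(a)<1$.
- **Duality.** If $w(a)+w(b)=1$, and the supporter degrees of each of $a,b$ are the attacker degrees of the other, then $\mathrm{Deg}(a)+\mathrm{Deg}(b)=1$.
- **Open-Mindedness.** If $m$ new leaves of weight $1$ attack $a$, then $\mathrm{Deg}(a)\to0$ as $m\to\infty$. If they support $a$, then $\mathrm{Deg}(a)\to1$.

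We require Weakening, Strengthening and Open-Mindedness only when $0<w(a)<1$. The MLP-based semantics of [6] needs the same restriction; see [9, Table 1].

## 5 Layered Aggregation Semantics

Cycles cause trouble because changing a degree also changes the evidence on which that change was based. We avoid this by reading the parents through a Cantor function. Such a function is continuous and non-constant, but it does not register movement inside a gap of its Cantor set. If every argument moves only inside its gap, the reading remains valid afterwards. A second, finer Cantor set then takes account of differences that the first one missed, and so on.

### 5.1 Definition of Layered Aggregation Semantics

**Definition 5 (Layering).** A *layering* is a sequence $(K_k,\rho_k,h_k,\psi_k)$, indexed by the integers $k\ge k_0$, such that:

- **(L1)** $\{0,1\}\subseteq K_k\subseteq K_{k+1}\subseteq[0,1]$, and $\rho_k:[0,1]\to[0,\infty)$ is 1-Lipschitz with zero set $K_k$.
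- **(L2)** $h_k:[0,1]\to[0,1]$ is continuous, non-decreasing and constant on each gap of $K_k$.
- **(L3)** $\psi_k:\mathbb R\to[-\varepsilon_k,\varepsilon_k]$ is continuous, odd and non-decreasing, where $\varepsilon_k\le\frac12$ and $\sum_k\varepsilon_k<\infty$.
- **(L4)** For all $x<y$ there is a $k$ such that $h_k(x)<h_k(y)$ and $\psi_k$ is strictly increasing.

We put $K=\bigcup_kK_k$, $\ \kappa=\prod_k(1-\varepsilon_k)>0$, and
$$\iota_k(v,s)=v+\rho_k(v)\,\psi_k(s).$$

Since $\rho_k(v)\le\min(v,1-v)$, the values of $\iota_k$ lie in $[0,1]$.

**Definition 6.** The *layered aggregation semantics* of a layering is $\mathrm{Deg}_{\mathbb A}=\lim_{k\to\infty}D_k$, where
$$D_{k_0}=w,\qquad D_{k+1}=\iota_k\Big(D_k,\ G\big(h_k(D_k)-h_k(\nu)\big)\Big).$$

The limit exists, uniformly in $w$, because $\|D_{k+1}-D_k\|\le\varepsilon_k$.

To follow a single argument, take a weight $w\in[0,1]$ and any real sequence $(s_k)$. Their *trajectory* is given by $v_{k_0}=w$ and $v_{k+1}=\iota_k(v_k,s_k)$. We denote its limit by $v_\infty$.

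**Lemma 1.** Let $(v_k)$ and $(v'_k)$ be the trajectories of $w,(s_k)$ and of $w',(s'_k)$.

(a) If $v_k\in K_k$, then $v_\infty=v_k$. Otherwise $v_\infty$ lies in the same gap of $K_k$ as $v_k$. In both cases $h_k(v_\infty)=h_k(v_k)$.

(b) If $w\le w'$ and $s_k\le s'_k$ for all $k$, then $v'_\infty-v_\infty\ge\kappa(v'_k-v_k)\ge0$ for all $k$.

(c) If, in addition, $s_j<s'_j$ for some $j$ with $\psi_j$ strictly increasing, then $v_\infty\prec_Kv'_\infty$.

**Proof.** For $v\le v'$ and $s\le s'$ we have
$$\iota_k(v',s')-\iota_k(v,s)\ \ge\ \iota_k(v',s)-\iota_k(v,s)\ \ge\ (1-\varepsilon_k)(v'-v).\tag{1}$$
Iterating (1) gives (b).

Every $c\in K_k$ is fixed by all layers $j\ge k$. Apply (1) to $c$ and $v_k$ from layer $k$ onwards. Since $\kappa>0$, the difference $v_\infty-c$ is negative, zero or positive according as $v_k-c$ is. This proves (a).

For (c), suppose $v_\infty=v'_\infty$. By (b), $v_k=v'_k$ for all $k$. Hence $\rho_j(v_j)(\psi_j(s'_j)-\psi_j(s_j))=0$, so $v_j\in K_j$. By (a), $v_\infty=v_j\in K$. ∎

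The semantics has a local description of the usual kind. For finite multisets $X$ of supporter degrees and $Y$ of attacker degrees, let $F(w;X;Y)$ be the limit of the trajectory of $w$ with
$$s_k=\sum_{x\in X}\big(h_k(x)-h_k(\nu)\big)-\sum_{y\in Y}\big(h_k(y)-h_k(\nu)\big).\tag{2}$$
The *update function* of a WASA is
$$\Phi(x)(a)=F\big(w(a);\,x[\mathrm{Sup}(a)];\,x[\mathrm{Att}(a)]\big).$$

**Theorem 1.** For every layering and every WASA, $\mathrm{Deg}$ is the unique fixed point of $\Phi$. For all $x\in[0,1]^{\mathcal A}$ and $i\ge0$,
$$\|\Phi^{i+1}(x)-\mathrm{Deg}\|\le2\sum_{k\ge k_0+i}\varepsilon_k\max\rho_k .$$

**Proof.** Each coordinate of $(D_k)$ is a trajectory, so Lemma 1(a) gives $h_k(\mathrm{Deg})=h_k(D_k)$ for all $k$. The trajectories that define $\Phi(\mathrm{Deg})$ are therefore the coordinates of $(D_k)$, and $\Phi(\mathrm{Deg})=\mathrm{Deg}$.

Call $x$ *correct below $m$* if $h_k(x)=h_k(D_k)$ for $k_0\le k<m$. Every $x$ is correct below $k_0$. If $x$ is correct below $m$, then the trajectories that define $\Phi(x)$ agree with $D_k$ for all $k\le m$. By Lemma 1(a), $\Phi(x)$ is then correct below $m+1$. Moreover, both $\Phi(x)$ and $\mathrm{Deg}$ lie within $\sum_{k\ge m}\varepsilon_k\max\rho_k$ of $D_m$.

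By induction, $\Phi^i(x)$ is correct below $k_0+i$, and the bound follows. It tends to $0$, so there is no other fixed point. ∎

### 5.2 Properties of Layered Aggregation Semantics

**Lemma 2.** The rule $F$ has the following properties.

- **(R1)** $F(w;\emptyset;\emptyset)=w$. The value $F(w;X;Y)$ is unchanged if $\nu$ is added to $X$ or to $Y$, or if one number is added to both.
- **(R2)** $F$ is strictly increasing in $w$, with $F(0;X;Y)=0$ and $F(1;X;Y)=1$.
- **(R3)** Let $X'$ arise from $X$ by raising entries, and $Y'$ from $Y$ by lowering entries. If at least one entry changes, then $F(w;X;Y)\prec_KF(w;X';Y')$.

**Proof.** (R1) is immediate from (2). (R2) follows from Lemma 1(a) and (b) with $k=k_0$. In (R3) no sum $s_k$ decreases. Apply (L4) to the old and the new value of a changed entry. This gives a $j$ for which $s_j$ increases and $\psi_j$ is strictly increasing, so Lemma 1(c) applies. ∎

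**Theorem 2.** Every layered aggregation semantics has the mandatory characteristics modulo $K$.

The proof is given at the end of the paper.

## 6 Cantor Aggregation Semantics

We now choose a layering for which $K$ is a null set with no rational points besides $0$ and $1$, while every layer maps rational vectors to rational vectors.

### 6.1 Definition of Cantor Aggregation Semantics

Call a sequence of base-4 digits $d_1d_2\dots$ *admissible* if $d_j\in\{0,3\}$ for $j=2,4,8,16,\dots$, and $d_j\in\{1,2\}$ for all other $j$. Let $C$ be the set of the sums $\sum_jd_j4^{-j}$ of admissible sequences. The admissible prefixes of length $m$ determine $2^m$ closed intervals of length $4^{-m}$. Call their union $C^{(m)}$, so that $C^{(0)}=[0,1]$ and $C=\bigcap_mC^{(m)}$.

Choose the digits of an admissible sequence by independent fair coin tosses, and let $\gamma:\mathbb R\to[0,1]$ be the distribution function of the resulting number. As a substitute for the distance to $C$, put
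$$r(x)=\sup_{m\ge0}\,2^{-m}\,\mathrm{dist}\big(x,C^{(m)}\big)\qquad(x\in\mathbb R).$$

**Lemma 3.**

(a) $C$ is a compact null set without rational points.

(b) $\gamma$ is locally constant off $C$. It satisfies $\gamma(1-x)=1-\gamma(x)$ and $|\gamma(x)-\gamma(y)|\le4|x-y|^{1/2}$.

(c) $r$ is 1-Lipschitz with zero set $C$, and $r(1-x)=r(x)$. Further, $\mathrm{dist}(x,[0,1])\le r(x)\le\mathrm{dist}(x,C)$, with equality on the left if $\mathrm{dist}(x,[0,1])\ge1$.

(d) $\gamma$ and $r$ map rationals to rationals.

**Proof.** (a) The set $C^{(m)}$ has measure $2^{-m}$. In an admissible sequence, the positions carrying $0$ or $3$ form an infinite set with unbounded gaps. So the sequence is not eventually periodic.

(b) The symmetries here and in (c) come from the digit map $d\mapsto3-d$. Each of the $2^m$ intervals of stage $m$ has probability $2^{-m}$, and its endpoints are not in $C$. An interval of length at most $4^{-m}$ meets the interiors of at most two of them. Taking $m$ with $4^{-m-1}<|x-y|\le4^{-m}$ gives the estimate, which is trivial for $|x-y|>1$.

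(c) A supremum of 1-Lipschitz functions is 1-Lipschitz. The zero set and the two bounds follow from $C=\bigcap_m C^{(m)}$ and $C^{(0)}=[0,1]$. If $\delta=\mathrm{dist}(x,[0,1])\ge1$, then the terms with $m\ge1$ are at most $(\delta+1)/2\le\delta$.

(d) A rational $x$ lies outside some $C^{(m)}$, so $\gamma(x)$ is a multiple of $2^{-m}$. The terms that define $r(x)$ are rational, tend to $0$, and are not all $0$. Hence their supremum is attained. ∎

For an interval $J=[\alpha,\alpha+\ell]$ we rescale these objects:
$$C_J=\alpha+\ell C,\qquad\gamma_J(x)=\gamma\Big(\frac{x-\alpha}{\ell}\Big),\qquad r_J(x)=\ell\,r\Big(\frac{x-\alpha}{\ell}\Big).$$
For $k\le0$, let $\mathcal J_k$ consist of the two intervals $[0,2^{k-4}]$ and $[1-2^{k-4},1]$. For $k\ge1$, let $\mathcal J_k$ be the subdivision of $[0,1]$ into $2^{2^k}$ closed intervals of equal length.

**Definition 7.** For $k\in\mathbb Z$ let $\mathcal J_{\le k}=\bigcup_{j\le k}\mathcal J_j$, and put
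$$K_k=\{0,1\}\cup\bigcup_{J\in\mathcal J_{\le k}}C_J,\qquad\rho_k=\inf_{J\in\mathcal J_{\le k}}r_J,\qquad h_k=\frac1{|\mathcal J_k|}\sum_{J\in\mathcal J_k}\gamma_J,$$
$$\psi_k(s)=\begin{cases}2^{-k-1}\,\dfrac{s}{1+|s|}&\text{if }k\ge0,\\[2mm]\frac12\,\mathrm{sgn}(s)\min\big(1,\max(0,|s|-2^{|k|})\big)&\text{if }k<0.\end{cases}$$
On a WASA with $n$ arguments, *Cantor aggregation semantics* is given by Definition 6 with $k_0=-\lceil\log_2n\rceil$.

The negative layers respond only to large majorities. Their sole purpose is Open-Mindedness.

**Lemma 4.** For each $k_0\le0$, the layers $k\ge k_0$ form a layering. The set $K$ is null, and $K\cap\mathbb Q=\{0,1\}$. The functions $\rho_k,h_k,\psi_k$ map rationals to rationals. Moreover, $\rho_k(1-v)=\rho_k(v)$, the function $h_k$ fixes $0,\frac12$ and $1$, and $\rho_k\le2^{-2^k}$ for $k\ge0$.

**Proof.** The function $\rho_k$ is 1-Lipschitz. It vanishes at $0$ and $1$, because $r_J\le|J|$ on $J$. Let $0<v<1$. By Lemma 3(c), for all sufficiently negative $j$ the two values $r_J(v)$ with $J\in\mathcal J_j$ are $v-2^{j-4}$ and $1-v-2^{j-4}$. These increase as $j$ decreases. So the infimum $\rho_k(v)$ is attained. This gives (L1) and the rationality of $\rho_k$ at rational points.

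(L2) follows from Lemma 3(b). (L3) holds with $\varepsilon_k=\frac12$ for the finitely many negative $k\ge k_0$, and $\varepsilon_k=2^{-k-1}$ otherwise. For (L4), note that $[x,y]$ contains a member of $\mathcal J_k$ when $k$ is large. The remaining claims follow from Lemma 3, the symmetry of $\mathcal J_k$, and the bounds $r_J\le|J|$ on $J$ and $\rho_0\le\frac12$. ∎

On a graph with $n$ arguments, all sums (2) have absolute value at most $n$. The layers below $-\lceil\log_2n\rceil$ thus act as the identity, and starting earlier changes neither $\mathrm{Deg}$ nor $\Phi$. Each characteristic compares graphs of bounded size, for which a common $k_0$ can be used. Hence Theorems 1 and 2 apply to Cantor aggregation semantics.

### 6.2 Application of Cantor Aggregation Semantics

On $[0,1]$ we have $r\le r(0)=\frac18$. It follows that the layers $k\ge1$ together move a value by less than $0.009$, and the layers $k\ge2$ by less than $0.0011$.

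**Example 2.** Let $\nu=0$, and let a leaf $b$ attack $a$, both with weight $\frac12$. We have $h_0(\frac12)=\frac12$, $\ \psi_0(-\frac12)=-\frac16$ and $\rho_0(\frac12)=\frac7{16}$. So $D_1(a)=\frac{41}{96}\approx0.427$, and $\mathrm{Deg}(a)$ is within $0.009$ of this value.

**Example 3.** In Example 1 each argument has one attacker and one supporter. Since $h_0(\frac14)=h_0(\frac34)$, nothing moves up to and including layer $0$. Layer $1$ distinguishes the two weights, as $h_1(\frac14)=\frac14$ and $h_1(\frac34)=\frac34$. With $\rho_1(\frac14)=\rho_1(\frac34)=\frac1{32}$ and $\psi_1(\frac12)=\frac1{12}$ we obtain
$$D_2(a)=D_2(c)=\tfrac34-\tfrac1{384},\qquad D_2(b)=D_2(d)=\tfrac14+\tfrac1{384}.$$
These moves leave all values of $h_1$ unchanged, so they provoke no countermove in layer $1$. The degrees are within $0.0011$ of $D_2$.

### 6.3 Properties of Cantor Aggregation Semantics

Call a WASA *generic* if none of its degrees under Cantor aggregation semantics lies in $K\setminus\{0,1\}$.

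**Theorem 3.** Cantor aggregation semantics has the mandatory characteristics modulo the null set $K$. Impact and Reinforcement hold with $E=\{0,1\}$ whenever at least one of the two compared WASAs is generic. Furthermore:

(a) Every WASA with rational weights is generic.

(b) For every $G$, the WASA $\langle\mathcal A,G,w\rangle$ is generic for Lebesgue-almost every $w$.

**Proof.** The first claim is Theorem 2. A tie allowed by $\prec_K$ but not by $\prec$ is a common degree in $K\setminus\{0,1\}$, which cannot occur if one of the WASAs is generic.

(a) By Lemma 4, all vectors $D_k$ are rational. Suppose $\mathrm{Deg}(a)\in K_k$, where we may take $k\ge k_0$. By Lemma 1(a), $D_k(a)\in K_k$ and $\mathrm{Deg}(a)=D_k(a)$. Hence $\mathrm{Deg}(a)\in K\cap\mathbb Q=\{0,1\}$.

(b) Let $W_k$ be the open set of those $w\in(0,1)^{\mathcal A}$ for which $D_j(a)\notin K_j$ for all $a$ and all $j$ with $k_0\le j<k$. We show by induction that $W_k$ has full measure. This is clear for $k=k_0$.

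Each point of $W_k$ lies in an open box on which every $D_j(a)$ with $j<k$ stays in one gap of $K_j$. On this box the sums used in the layers $j<k$ are constant. So $D_k(a)$ is a function of $w(a)$ alone there, and by (1) this function has a Lipschitz inverse. Since $K_k$ is null, the condition $D_k(a)\in K_k$ defines a null subset of the box. Countably many boxes cover $W_k$, so $W_k\setminus W_{k+1}$ is null.

By Lemma 1(a), every $w\in\bigcap_kW_k$ gives a generic WASA. ∎

The degrees in (a) need not be rational. It suffices that the intermediate vectors are, because a value that has entered a gap stays inside it even in the limit.

The next two theorems are proved at the end of the paper.

**Theorem 4.** Let $\nu=0$. On generic WASAs, and so on all WASAs with rational weights, Cantor aggregation semantics satisfies the fourteen principles as stated in Section 4.2. All of them except strict Monotony, strict Reinforcement, Weakening and Strengthening hold on every WASA.

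**Theorem 5.** Let $p\ge1$. On a WASA with $n$ arguments, $\lceil\log_2n\rceil+\lceil\log_2(p+2)\rceil+1$ applications of the update function take any vector to within $2^{-p}$ of the Cantor aggregation degrees. For rational weights given in binary, these degrees can be computed to within $2^{-p}$ in time polynomial in $p$ and the input length.

The main scale of [1] is $\mathbb R$, with neutral value $0$. The sigmoid $\sigma(x)=\frac12+\frac{x}{2(1+|x|)}$ considered there is an order isomorphism from $[-\infty,\infty]$ to $[0,1]$. It preserves null sets and the rationality of finite values in both directions. Take $\nu=\frac12$ and conjugate Cantor aggregation semantics by $\sigma$. The characteristics refer only to order, limits and the neutral value, so Theorem 3 carries over to the extended real line. By (R2), finite weights receive finite degrees, so it carries over to $\mathbb R$ as well.

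## 7 The Possible Sets of Exceptional Degrees

**Theorem 6.** Let $\{0,1\}\subseteq E\subseteq[0,1]$. There is a semantics on $[0,1]$ with the mandatory characteristics modulo $E$ if and only if $E\cap I$ contains a Cantor set for every interval $I\subseteq[0,1]$.

In particular, no countable set and no nowhere dense set is enough, whereas some null sets are.

Until the proof of the theorem, fix an arbitrary semantics with the mandatory characteristics modulo $E$. We do not assume that it is defined by an iteration.

### 7.1 The Local Rule of a Semantics

A *star* consists of a centre and of leaves, each of which supports or attacks the centre. Let $R(w;X;Y)$ be the degree of a centre of weight $w$ whose supporting leaves have the weights $X$ and whose attacking leaves have the weights $Y$. By Anonymity this is well defined. For one supporter and one attacker we write $f(w,t,z)=R(w;t;z)$.

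Suppose that $a$ is not its own parent in some WASA. Form the star with centre $a$ and the same parents, weighted by their degrees. Conservativity and Parent Monotony, the latter used in both directions, give
$$\mathrm{Deg}(a)=R\big(w(a);\,\mathrm{Deg}[\mathrm{Sup}(a)];\,\mathrm{Deg}[\mathrm{Att}(a)]\big).\tag{3}$$
The other characteristics have the following consequences.

- By Continuity and Parent Monotony, $R$ is continuous in its real entries, non-decreasing in the entries of $X$, and non-increasing in those of $Y$.
- By Neutralisation and Independence, an entry common to $X$ and $Y$ can be cancelled. By Conservativity, $R(w;\emptyset;\emptyset)=w$.
- If $w<w'$, then $f(w,t,z)\prec f(w',t,z)$. To see this, apply Initial Monotony and (3) to two centres that share their leaves.
- By Reinforcement and $f(c,z,z)=c$,
$$f(c,x,z)<c<f(c,y,z)\qquad\text{if }c\notin E\text{ and }x<z<y.\tag{4}$$

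**Lemma 5.** For every WASA $\mathbb A$, the equations
$$x(a)=R\big(w(a);\,x[\mathrm{Sup}(a)];\,x[\mathrm{Att}(a)]\big)\qquad(a\in\mathcal A)$$
have at most one solution in $[0,1]^{\mathcal A}$.

**Proof.** Let $x$ be a solution. For each argument $b$, add a leaf $b^*$ of weight $x(b)$, and replace every edge from $b$ to $a$ by an edge of the same sign from $b^*$ to $a$. By Conservativity and (3), both $b$ and $b^*$ have degree $x(b)$ in the new WASA.

Now swap the entries $g_{ab}$ and $g_{ab^*}$, for one pair $(a,b)$ at a time. By Interchangeability, no degree ever changes. The result is the disjoint union of $\mathbb A$ with isolated arguments. By Independence, $x=\mathrm{Deg}_{\mathbb A}$. ∎

### 7.2 Degrees that Cannot Be Crossed

A *figure* is a non-empty finite union of closed intervals in $[0,1]$. For a figure $U$, let $V(U)$ be the set of all $c$ such that
$$f(w,x,z)<c<f(w,y,z)\qquad\text{for some }w,z\text{ and some }[x,y]\subseteq U.$$
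These are the degrees across which an argument can be pushed by a supporter that moves within $U$. The set $V(U)$ is an open subset of $(0,1)$ and grows with $U$. By (4),
$$[0,1]\setminus V(U)\subseteq E.\tag{5}$$

**Lemma 6.** No figure $U$ satisfies $U\subseteq V(U)$.

**Proof.** Suppose that $U\subseteq V(U)$. By compactness, $U$ is covered by finitely many non-empty open intervals $(l_i,u_i)$, $1\le i\le m$, where
$$l_i=f(w_i,x_i,z_i),\qquad u_i=f(w_i,y_i,z_i),\qquad[x_i,y_i]\subseteq U.$$
Build a WASA with arguments $a_1,\dots,a_m$ of weights $w_1,\dots,w_m$, together with leaves. Each $a_i$ is supported by a leaf of weight $x_i$ and by all of $a_1,\dots,a_m$. It is attacked by leaves of weights $z_i,l_1,\dots,l_m$. With the leaves set to their weights, the equations of Lemma 5 become $t=\Psi(t)$, where
$$\Psi_i(t)=R(w_i;\ x_i,t_1,\dots,t_m;\ z_i,l_1,\dots,l_m).$$
Cancellation gives $\Psi(l)=l$. We claim that $\Psi(u)\ge u$.

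Fix $i$. There are points $x_i=p_0<\dots<p_s=y_i$ and distinct indices $j_1,\dots,j_s$ with $[p_{e-1},p_e]\subseteq[l_{j_e},u_{j_e}]$. Indeed, choose $j_e$ with $l_{j_e}<p_{e-1}<u_{j_e}$ and put $p_e=\min(u_{j_e},y_i)$. The numbers $u_{j_e}$ increase strictly, so the indices are distinct and the process reaches $y_i$.

In the expression for $\Psi_i(u)$, lower each supporter $u_{j_e}$ to $p_e$ and raise each attacker $l_{j_e}$ to $p_{e-1}$. For each unused index $j$, lower $u_j$ to $l_j$ and cancel the pair. None of this increases the value. The supporters are now $p_0,\dots,p_s$, and the attackers are $z_i,p_0,\dots,p_{s-1}$. Cancelling leaves $f(w_i,y_i,z_i)=u_i$, which proves the claim.

The map $\Psi$ is continuous and order-preserving on $[0,1]^m$. So its iterates on $u$ increase to a fixed point $t\ge u$. Since $t\ne l$, this contradicts Lemma 5. ∎

**Lemma 7.** Let $U$ be a figure, let $c\in V(U)$, and let $Z$ be a countable closed set. Then $c\in V(J)$ for some closed interval $J\subseteq U\setminus Z$.

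**Proof.** Let $f(w,x,z)<c<f(w,y,z)$ with $[x,y]\subseteq U$. By continuity, these inequalities hold for all $w$ in some interval. For each such $w$, choose $t(w)\in(x,y)$ with $f(w,t(w),z)=c$.

If $w<w'$, then $f(w',t(w),z)>c$, because $0<c<1$. Hence $t(w')<t(w)$. So $t$ is injective and takes uncountably many values outside $Z$. The open set $(x,y)\setminus Z$ has countably many components. One of them therefore contains $t(w_1),t(w_2),t(w_3)$ for some $w_1<w_2<w_3$. Then
$$f(w_2,t(w_3),z)<c<f(w_2,t(w_1),z),$$
and $J=[t(w_3),t(w_1)]$ is as required. ∎

We use the following consequence of the Cantor–Bendixson theorem [13, Section 6].

**Fact 1.** Every uncountable closed set of reals contains a Cantor set.

**Proof of Theorem 6.** *Sufficiency.* Enumerate the open subintervals of $[0,1]$ with rational endpoints as $I_1,I_2,\dots$, and choose Cantor sets $C_k\subseteq E\cap I_k$. Let $h_k$ be the distribution function of an atomless probability measure on $C_k$. Put
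$$K_k=\{0,1\}\cup C_1\cup\dots\cup C_k,\qquad\rho_k=\mathrm{dist}(\cdot,K_k),\qquad\psi_k(s)=2^{-k}\frac s{1+|s|}.$$
This is a layering with $K\subseteq E$, so Theorem 2 applies.

*Necessity.* We may assume that $I$ is closed. For each figure $U$, the set $Z(U)=I\setminus V(U)$ is a closed subset of $E\cap I$, by (5). By Fact 1 it suffices to show that one of these sets is uncountable. Suppose that all of them are countable.

For figures contained in $I$, write $U\lhd U'$ if $U\subseteq U'\cap V(U')$. This relation is transitive. Let $U_1=I$, and let $U_0$ be a closed interval in $I\setminus Z(I)$. Then $U_0\lhd U_1$.

Next we show that the relation is dense. Let $U\lhd U'$. Apply Lemma 7 to the figure $U'$, the set $Z(U')$ and each $c\in U$. By compactness, there are finitely many closed intervals $J_1,\dots,J_m\subseteq U'\setminus Z(U')=U'\cap V(U')$ with $U\subseteq\bigcup_iV(J_i)$. The figure $U''=U\cup\bigcup_iJ_i$ satisfies $U\lhd U''\lhd U'$.

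As in the proof of Urysohn's lemma, repeated insertion yields figures $U_q$ for all dyadic $q\in[0,1]$, with $U_q\lhd U_{q'}$ whenever $q<q'$. By Lemma 6 we can choose $c_q\in U_q\setminus V(U_q)$.

For each real $t\in(0,1)$, take dyadic numbers $q$ decreasing strictly to $t$, and let $e_t$ be the limit of a convergent subsequence of the $c_q$. The sets $U_q$ are closed, the sets $V(U_q)$ are open, and both families increase with $q$. Hence
$$e_t\in U_q\ \text{ for all }q>t,\qquad e_t\notin V(U_q)\ \text{ for all }q<t.$$
In particular, $e_t\in Z(U_0)$. Given $t<t'$, choose dyadic numbers with $t<q<q'<t'$. Then $e_t\in U_q\subseteq V(U_{q'})$, while $e_{t'}\notin V(U_{q'})$. So the points $e_t$ are pairwise distinct, and $Z(U_0)$ is uncountable. This is a contradiction. ∎

Lemma 6 also shows that no smooth formula could replace the Cantor functions. The proof is given at the end of the paper.

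**Theorem 7.** Let a semantics on $[0,1]$ have the mandatory characteristics modulo a set $E$ with empty interior. Then its function $f$ is not continuously differentiable on $(0,1)^3$.

## 8 Comparison to previous work

Each layer resembles one step of the damped semantics of [1]: a signed sum over the parents is damped and used to move a value. What is new is that the sum is taken over Cantor functions and that the move is confined to a gap. This makes convergence independent of the indegree. The cross-graph characteristics of [1], above all Interchangeability, are what allow Section 7 to treat arbitrary semantics.

Mossakowski and Neuhaus [2] showed that well-behaved modular semantics based on the sum cannot converge on all graphs. Their theorem does not apply to layered aggregation, which uses a sequence of different sums. It is also the closest predecessor of the necessity part of Theorem 6. That part assumes neither modularity, nor summation, nor an iteration.

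The Euler-based semantics [3] is restricted to acyclic graphs. The quadratic energy model [4] and the MLP-based semantics [6] satisfy the principles of Section 4.2 on the graphs where they converge. Potyka [5] derived convergence guarantees from the contraction principle and observed that they come at the cost of open-mindedness. Open-mindedness is studied further by Potyka and Booth [7]. Theorems 4 and 5 show that it is compatible, for weights in $(0,1)$, with Franklin, continuity and convergence on all graphs.

Wang and Shen [8] obtain convergence on all graphs by passing to bilateral semantics, in which arguments carry two degrees. Alfano et al. [9] give up Franklin and prove sufficient conditions for convergence. We know of no published semantics for all graphs that has the mandatory characteristics even at rational weights.

Several ingredients have precedents. Evaluating level by level, with later levels refining earlier ones, is the idea behind the discussion-based and burden-based rankings of Amgoud and Ben-Naim [10]. Giving the number of attackers priority over their quality, as our first layers largely do for $\nu=0$, is the idea of the card-based semantics [11]. In the proof of Theorem 1 each round settles one more level, as in the metric fixed-point arguments of logic programming [12].

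## 9 Conclusion and Future work

The question from [1] about compact intervals has a precise answer, once the characteristics are corrected as in Section 4.1. No semantics on $[0,1]$ has them for all graphs and all real weights. One continuous, efficiently approximable semantics has them for all graphs at all rational weights and at almost all real weights. Theorem 6 identifies the sets of degrees at which ties may be tolerated to make this possible.

The construction has limitations. Arguments of weight $0$ or $1$ do not move. Where attackers and supporters are equally numerous, differences in their quality can have a very small effect, as in Example 3. Lemma 6 shows that some rigidity is unavoidable, but we have not tuned the layers or tested them on real debates. Also, Theorem 5 concerns approximation and does not decide whether two degrees are exactly equal.

Two questions remain. The first is how large the guaranteed effect of a parent can be made for weights with a given number of digits. The second is whether the necessity part of Theorem 6 holds on the unbounded scale $\mathbb R$. Our proof of Lemma 6 uses the upper bound of the scale.

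## Omitted proofs

**Proof of Theorem 2.**

*Anonymity, Independence, Directionality.* The value $D_{k+1}(a)$ is determined by $D_k(a)$, $D_k[\mathrm{Sup}(a)]$ and $D_k[\mathrm{Att}(a)]$. All three follow by induction on $k$. For Directionality, the induction is carried out on the set $\{a\}\cup\mathrm{Back}(a)\cup\mathrm{Detr}(a)$. This set is closed under parents, and its rows of $G$ are unchanged.

*Continuity.* Each $D_k$ is continuous in $w$, and the convergence is uniform.

*Equivalence, Conservativity, Causality, Initial Monotony, Reinforcement, Stickiness.* Use $\mathrm{Deg}=\Phi(\mathrm{Deg})$. Equivalence is immediate. Conservativity and Causality follow from (R1), Initial Monotony from (R2), and the last two from (R3).

*Parent Monotony.* To the supporter degrees in $\mathbb A$, add an entry $\nu$ for each new supporter. To the attacker degrees in $\mathbb A'$, add an entry $\nu$ for each lost attacker. By (R1), the two values of $F$ do not change. Now either the multisets coincide or (R3) applies.

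*Neutrality, Neutralisation, Interchangeability.* In each case $\mathrm{Deg}_{\mathbb A}$ is also a fixed point of the update function of the modified WASA. For the first two this follows from (R1). For the third, the multisets of parent degrees are unchanged. The uniqueness in Theorem 1 gives the claims.

*Impact.* Let $\beta=\mathrm{Deg}_{\mathbb A}(b)>\nu$. Let $\mathbb A_t$ arise from $\mathbb A$ by deleting all edges into $b$ and giving $b$ the weight $t$. The vector $\mathrm{Deg}_{\mathbb A}$ is a fixed point for $\mathbb A_\beta$, so $\mathrm{Deg}_{\mathbb A_\beta}=\mathrm{Deg}_{\mathbb A}$. By Conservativity and Neutrality, $\mathrm{Deg}_{\mathbb A_\nu}=\mathrm{Deg}_{\mathbb A|_b}$. With backers and detractors taken in $\mathbb A$, put
$$P=\{x\ne b: b\notin\mathrm{Back}(x)\},\qquad N=\{b\}\cup\{x:b\notin\mathrm{Detr}(x)\}.$$
A member of $P$ has its supporters in $P$ and its attackers in $N$. A member of $N\setminus\{b\}$ has its supporters in $N$ and its attackers in $P$.

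Let $D_k$ and $D'_k$ be the vectors of Definition 6 for $\mathbb A_\beta$ and $\mathbb A_\nu$. We claim that $D_k\le D'_k$ on $P$ and $D_k\ge D'_k$ on $N$. At $b$ the two values are always $\beta$ and $\nu$. Elsewhere they agree for $k=k_0$. The induction step follows from the monotonicity of $h_k$ and from (1). The inequalities pass to the limit.

Let $b\in\mathrm{Att}(a)\setminus\mathrm{Back}(a)$. Then $a\ne b$, because a self-attacker is its own backer. So $a\in P$. From $\mathbb A_\beta$ to $\mathbb A_\nu$, no supporter of $a$ loses degree, no attacker gains degree, and the degree of $b$ drops. Reinforcement gives $\mathrm{Deg}_{\mathbb A}(a)\prec_K\mathrm{Deg}_{\mathbb A|_b}(a)$.

Let $b\in\mathrm{Sup}(a)\setminus\mathrm{Detr}(a)$. If $a=b$, the claim is $\nu\prec_K\beta$, which holds. Otherwise $a\in N\setminus\{b\}$, and Reinforcement applies from $\mathbb A_\nu$ to $\mathbb A_\beta$. ∎

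**Proof of Theorem 4.** Items 1–5 are covered by Theorem 3.

*Neutrality, Franklin, Resilience.* These follow from (R1) and (R2). In particular, in a generic WASA every argument with weight in $(0,1)$ has its degree outside $K$.

*Monotony, Reinforcement.* Pad the multisets of parent degrees with zeros, using (R1). Then either they coincide, or (R3) gives $\mathrm{Deg}(b)\prec_K\mathrm{Deg}(a)$. The hypotheses of the strict versions put us in the second case, and in a generic WASA the tie is excluded.

*Weakening, Strengthening.* For Weakening, lower each matched attacker degree to that of its partner, and each unmatched one to $0$. At least one entry changes, and by (R1) the new value of $F$ is $w(a)$. So $\mathrm{Deg}(a)\prec_Kw(a)$, which is strict in a generic WASA. Strengthening is symmetric.

*Duality.* Exchanging $X$ and $Y$ negates the sums (2). By Lemma 4 and the oddness of $\psi_k$, we have $\iota_k(1-v,-s)=1-\iota_k(v,s)$. Hence $F(1-w;Y;X)=1-F(w;X;Y)$.

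*Open-Mindedness.* Let the original WASA have $n$ arguments, and add $m\ge n$ attacking leaves of weight $1$. At $a$, every sum satisfies $s_k\le n-m\le0$. So $D_k(a)$ is non-increasing in $k$.

Fix $0<\eta<1-w(a)$, and suppose that $\mathrm{Deg}(a)\ge\eta$. Then all values $D_k(a)$ lie in $[\eta,1-\eta]$. Consider the layers $k<0$ with
$$2^{k-4}\le\eta/2\qquad\text{and}\qquad2^{|k|}+1\le m-n.$$
They all belong to the layers used for the enlarged graph. For each of them, $\rho_k\ge\eta/2$ on $[\eta,1-\eta]$ by Lemma 3(c), and $\psi_k(s_k)=-\frac12$. So each lowers the value of $a$ by at least $\eta/4$. The number of these layers tends to infinity with $m$, which gives a contradiction for large $m$. Hence $\mathrm{Deg}(a)\to0$. The case of supporters is symmetric. ∎

**Proof of Theorem 5.** Put $m=\lceil\log_2(p+2)\rceil$. By Lemma 4,
$$\sum_{k\ge m}\varepsilon_k\max\rho_k\le2^{-2^m}\le2^{-p-2}.$$
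Theorem 1 with $i=m-k_0$ gives the first claim. For the second, it suffices to compute $D_m$ to within $2^{-p-1}$. This involves $L=m-k_0$ layers, and $2^L\le4n(p+2)$.

*Error propagation.* Let $|x-y|\le\delta\le1$. For $k_0\le k\le0$, the intervals in $\mathcal J_k$ have length at least $1/(32n)$. So Lemma 3(b) gives $|h_k(x)-h_k(y)|\le23\sqrt{n\delta}$. For $k\ge1$, the intervals lying between $x$ and $y$ contribute at most $\delta$ to this difference. At most two other intervals contribute, each at most $4\sqrt\delta$. So the same bound holds.

Each $\psi_k$ is $\frac12$-Lipschitz, and $|\psi_k|,\rho_k\le\frac12$. Hence the map $\Lambda_k$ that takes $D_k$ to $D_{k+1}$ satisfies
$$\|\Lambda_k(x)-\Lambda_k(y)\|\le M\,\|x-y\|^{1/2},\qquad M=8n^{3/2}.$$
Round the weights with error at most $\tau=2^{-q}$, and evaluate each layer with error at most $\tau$, keeping $O(q)$-bit numbers in $[0,1]$. The error $e_i$ after $i$ layers satisfies $e_0\le\tau$ and $e_{i+1}\le M\sqrt{e_i}+\tau$. By induction, $e_i\le(2M)^2\tau^{1/2^i}$. It therefore suffices to take
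$$q=2^L\big(p+1+2\lceil\log_2(2M)\rceil\big),$$
which is polynomial in $n$ and $p$.

*Evaluating a layer.* We need $h_k$ and $\rho_k$ to $t=q+O(\log n)$ bits.

The first $t$ base-4 digits of $x\in[0,1]$ determine $\gamma(x)$ to within $2^{-t}$, by counting the smaller admissible prefixes digit by digit. The distance from $x$ to $C^{(j)}$ is obtained from the nearest admissible prefixes of length $j$ on either side. On $[-1,2]$, the terms with $j\le t$ determine $r$ to within $2^{-t}$. Elsewhere $r$ is given by Lemma 3(c).

For $k\le0$, the function $h_k$ has two terms. For $1\le k<m$, the number $B=2^{2^k}$ has $O(p)$ bits, and
$$h_k(x)=\big(\lfloor Bx\rfloor+\gamma(Bx-\lfloor Bx\rfloor)\big)/B.$$

It remains to treat the infimum $\rho_k(v)$. For each $j\ge1$, only an interval of $\mathcal J_j$ containing $v$ and its two neighbours matter. Indeed, the containing interval has $r_J(v)\le|J|$, while every non-adjacent one has $r_J(v)\ge|J|$. For $j\le-t$, the two values $r_J(v)$ lie within $2^{-t-4}$ of $v$ and of $1-v$, respectively. So omitting all $j<-t$ changes the infimum by less than $2^{-t}$. Only polynomially many terms remain, and each can be evaluated in polynomial time. ∎

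**Proof of Theorem 7.** Suppose that $f$ is continuously differentiable on $(0,1)^3$. Let $O$ be the set of all $(c,t)\in(0,1)^2$ such that $f(w,t,z)=c$ and $\partial_tf(w,t,z)>0$ for some $w,z\in(0,1)$.

The set $O$ is open. For small $\delta>0$ we have $f(w-\delta,t,z)<c<f(w+\delta,t,z)$, and $\partial_tf$ is positive near $[w-\delta,w+\delta]\times\{t\}\times\{z\}$. For $(c',t')$ near $(c,t)$, the intermediate value theorem therefore supplies a suitable $w'$.

The set $O$ is also dense. Let $c\notin E$ and $z\in(0,1)$. By (4), $f(c,z,z)=c<f(c,y,z)$ for all $y>z$. The mean value theorem gives points $t$ arbitrarily close to $z$ with $\partial_tf(c,t,z)>0$. The corresponding points $(f(c,t,z),t)$ approach $(c,z)$ and eventually lie in $O$. Since $E$ has empty interior, such pairs $(c,z)$ are dense.

Hence $O$ meets its mirror image in a non-empty open set. So there are closed intervals $I$ and $J$ with $I\times J\subseteq O$ and $J\times I\subseteq O$. If $(c,t)\in O$ and $t$ is interior to $J$, then $c\in V(J)$. Thus $I\subseteq V(J)$, and likewise $J\subseteq V(I)$. The figure $I\cup J$ contradicts Lemma 6. ∎
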